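# Near-Optimal Competitive Ratios for Online Job Scheduling with $\ell_k$-Norm Flowtime on a Fixed Number of Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a virtual-queue-based algorithm and nearly matching lower bounds for the job scheduling problem that Liu, Wu, Huang and Fang posed as an application of online convex optimization with long-term constraints. In this problem, $N$ jobs arrive over time at a cluster of $m$ cores and reveal their sizes on arrival. Preemption and migration are allowed, and the cost is the sum of the $k$-th powers of the flowtimes. For every fixed $m\ge2$ and $k>1$, we determine the best competitive ratio without speed augmentation, up to polylogarithmic factors in $N$. It is $N^{\min\{k-1,\,(2k-1)/(3k-1)\}}$ when $N$ is known in advance and $N^{\min\{k-1,\,1\}}$ when it is not. For $k=2$ these ratios are $N^{3/5}$ and $N$, so no doubling trick can replace knowledge of $N$. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms. As usual in competitive analysis, running time is not restricted.

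## 1 Introduction

Resource management is a main motivation for online convex optimization (OCO) with long-term constraints. Liu, Wu, Huang and Fang [9] illustrate their virtual-queue algorithm on a scheduling problem taken from [10]. Jobs with different core demands share a cluster, and the scheduler minimizes $\sum_jF_j^k$, where $F_j$ is the flowtime of job $j$. This objective balances average latency against fairness.

However, the regret bounds of [9] do not compare the scheduler with the best schedule. Their reduction asks each job to progress at a fixed minimum rate, so the per-slot benchmark spreads every job over the rest of the horizon. This paper compares with the offline optimum itself. The scheduler gets no extra capacity and must finish every job.

**Table 1.** Competitive ratios for $\sum_jF_j^2$. Take square roots for the $\ell_2$-norm.

| Reference | Cores | Ratio | Extra speed | Algorithm knows $N$ |
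|---|---|---|---|---|
| [1], [7] | $1$ | $\Omega(N^{1/5})$ | none | allowed |
| [7] | $1$ | $O(N^{2/3})$ | none | yes |
| [3], [4] | any, unit demands | $O_\epsilon(1)$ | $1+\epsilon$ | no |
| Theorem 1 | fixed $m\ge2$ | $\tilde\Theta(N^{3/5})$ | none | yes |
| Theorem 4 | fixed $m\ge2$ | $\Theta(N)$ | none | no |

### 1.1 Prior work

**Long-term constraints.** Virtual queues control the violation of fixed constraints in [13] and of time-varying constraints in [9]. Later work [12] improves the dynamic regret and violation bounds, still against benchmarks that are feasible in every slot.

**Norms of flowtime.** Bansal and Pruhs [1] introduced the online problem and proved a polynomial lower bound on one machine. Most later work therefore gives the algorithm faster machines. With speed $1+\epsilon$, constant ratios are possible on identical machines [3, 4].

Without extra speed, the two extreme norms are well understood. Shortest remaining processing time (SRPT) has a logarithmic ratio for total flowtime [8]. First-come-first-served (FCFS) has a constant ratio for maximum flowtime [2].

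Most related to this work is Kuo [7]. On one machine, given an estimate of $N$, he obtains the ratio $O(N^{1/3})$ for the $\ell_2$-norm, against the lower bound $\Omega(N^{1/10})$ of [1]. On two or more cores, we know of no earlier bound for $k\ge2$ that improves on the ratio $O(N)$ of FCFS for $\sum_jF_j^k$.

Several of our ingredients have precedents:

- Kuo [7] serves selected jobs from a first-in-first-out queue.
- Geng et al. [5] set aside the largest jobs by rank, and show that knowing $N$ matters, for non-preemptive total flowtime.
- Running the longest jobs to avoid later idleness goes back to [11, 6].
- Punishing a wrong decision with a stream of short jobs is the method of [8, 1].

### 1.2 Contributions

- We give a deterministic algorithm with ratio $\tilde O(N^{(2k-1)/(3k-1)})$ for fixed $m$ and $k$, when $N$ is known. For the $\ell_2$-norm this is $\tilde O(N^{3/10})$ on any fixed number of cores, which is below the one-machine bound of [7].
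- We prove that this exponent is optimal for $m\ge2$ and $k\ge1+1/\sqrt3$, and that SRPT has the optimal exponent for smaller $k>1$. The lower bound holds even for randomized algorithms and unit demands.
- We determine the optimal exponent for $m\ge2$ when $N$ is unknown. For $k\ge2$, no algorithm then improves on the order of FCFS.

## 2 Problem setup

### 2.1 Formulation

The cluster has $m$ cores in total. A job may use cores on several servers, so only this total matters. Slot $t=0,1,\dots$ is the interval $[t,t+1)$. Job $j$ has an integer arrival time $a_j\ge1$, an integer length $p_j\ge1$ and a demand $d_j\in\{1,\dots,m\}$.

A schedule gives job $j$ some number $u_j(t)\in\{0,\dots,d_j\}$ of cores in each slot $t\ge a_j$. The job completes at the first time $c_j$ by which it has received $d_jp_j$ core-slots. It is *alive* at time $t$ if $a_j\le t<c_j$, and its flowtime is $F_j=c_j-a_j$. The problem, called $\boldsymbol P_3$ in [9], is

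$$\min\ \sum_{j=1}^NF_j^k\qquad\text{s.t.}\quad\sum_ju_j(t)\le m\ \ \text{for all }t.\tag{P}$$

Let $\mathrm{OPT}$ be its optimal value. The competitive ratio $\rho(N)$ of an online algorithm is the supremum of $\mathbb E[\text{cost}]/\mathrm{OPT}$ over instances with at most $N$ jobs. The instance is fixed before the algorithm draws any random bits. We say that $N$ is *known* if the algorithm may depend on it.

### 2.2 Assumptions

**Assumption 1.** The scheduler learns $p_j$ and $d_j$ at time $a_j$. Preemption and migration are free. Computation is not restricted.

Asymptotic notation treats $m$ and the real number $k$ as constants, and a tilde hides polylogarithmic factors. The following lemma reduces the upper bounds to unit demands.

**Lemma 1.** *Replace each job $j$ by $d_j$ copies with arrival time $a_j$, length $p_j$ and demand $1$. Every schedule of the copies gives a schedule of the original jobs with no larger cost. The optimal cost for the copies is at most $m\cdot\mathrm{OPT}$.*

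From now on all demands are $1$, unless stated otherwise.

## 3 Algorithm

Our virtual-queue scheduler, VQS, has one parameter $K=2^\ell$, where $\ell\ge1$ is an integer. Set
$$L=\ell+2,\qquad M_1=3m+\lceil K^{2k-1}\rceil,\qquad M_2=5mL^2M_1.$$
Let $\mathrm{OPT}_t$ be the optimal cost for the jobs with $a_j\le t$. Let $\Lambda_t$ be the least power of two that is at least $\max\{K,\mathrm{OPT}_t^{1/k}\}$, and put $B_t=\Lambda_t/K$. Both are nondecreasing positive integers and can be computed online.

**Pool and queue.** Every alive job is either in a *pool* or in a first-in-first-out *queue*. Write $r_j$ for its remaining length and $Z$ for the total remaining work in the queue. Let $r_{(1)}\ge r_{(2)}\ge\cdots$ be the remaining lengths in the pool, padded with zeros. Define the *water level* $w$ by
$$W=\sum_{q=m}^{M_1}r_{(q)},\qquad w=\max\{B_t,\ r_{(m)},\ \lfloor W/m\rfloor\}.$$
A pool job is *exposed* if $r_j>w$. At most $m-1$ jobs are exposed. An *upper set* is a possibly empty set of the form $\{j\text{ in the pool}:r_j\ge\theta\}$ with $\theta>w$.

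**Virtual queues.** For sets of jobs $S$ and $T$, let $y_u(S)$ be the number of jobs of $S$ that VQS runs in slot $u$. Let $A_T(s,t)$ be the total length of the jobs outside $T$ that arrive in $(s,t]$. Consider the long-term constraint that the work done on $S$, plus the arrivals outside $T$, fits within the capacity. Its virtual queue is
$$\lambda_{S,T}(0)=0,\qquad\lambda_{S,T}(t)=\big[\lambda_{S,T}(t-1)+y_{t-1}(S)+A_T(t-1,t)-m\big]^+.$$
Equivalently,
$$\lambda_{S,T}(t)=\max_{0\le s\le t}\Big\{\sum_{u=s}^{t-1}y_u(S)+A_T(s,t)-m(t-s)\Big\}.\tag{1}$$
The set $S$ is *admissible* at time $t$ if $\lambda_{S,T}(t)\le2mB_t$ for some $T$ with $|T|\le M_1$.

> **Algorithm 1 (VQS).** For $t=0,1,2,\dots$:
>
> 1. Add the arriving jobs to the pool, and update $\Lambda_t$ and $B_t$.
> 2. While the pool has more than $M_2$ jobs, or has more than $M_1$ jobs and $Z<7mB_t$, move a pool job of least remaining length to the back of the queue.
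> 3. If $Z\ge7mB_t$, the slot is *congested*. Run the largest admissible upper set $S$ and the first $m-|S|$ jobs of the queue.
> 4. Otherwise the slot is *free*. Run all exposed jobs. In odd-numbered free slots, also run the head of the queue, if there is one. In even-numbered free slots, make sure that the earliest-arrived pool job runs, if there is one. Give the remaining cores to any other alive jobs.

Quantities "at time $t$" are measured after step 2. The pool then has at most $M_2$ jobs, and at most $M_1$ if the slot is free.

The intuition is as follows. Delaying every job by about $B_t$ costs about $NK^{-k}\,\mathrm{OPT}$, and the queue incurs this cost. Holding $M_2$ jobs for as long as the optimum holds one costs about $M_2\,\mathrm{OPT}$, and the pool incurs this cost.

On several cores there is a third risk. A postponed long job can later use only one core, so the other cores may idle and their capacity is lost. The water level identifies the jobs that carry this risk. The virtual queues decide when these jobs may run ahead of short ones.

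## 4 Results

We first treat known $N$ and analyze VQS. We then prove the lower bound and treat unknown $N$.

### 4.1 Main results

Put $\alpha=\frac{2k-1}{3k-1}$.

**Theorem 1.** *Fix $m\ge2$ and $k>1$, and let $N$ be known. Under Assumption 1, the optimal competitive ratio for (P) is*
$$\tilde\Theta\big(N^{\min\{k-1,\ \alpha\}}\big).$$
*The upper bound is deterministic and allows arbitrary demands. The lower bound holds for randomized algorithms and unit demands.*

The minimum equals $\alpha$ exactly when $k\ge1+1/\sqrt3$. The main step is the following guarantee.

**Theorem 2.** *Let $m\ge1$ and $k\ge1$. Under Assumption 1, on every instance of (P) with $N$ jobs and arbitrary demands, VQS applied to the copies of Lemma 1 has cost at most*
$$(c\,m^3\log_2^2K)^{k+1}\big(K^{2k-1}+NK^{-k}\big)\,\mathrm{OPT},$$
*where $c$ is an absolute constant.*

Given an estimate $\hat N\ge2$ of $N$, take $K$ to be the least power of two that is at least $\hat N^{1/(3k-1)}$. The ratio is then
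$$O\big(\hat N^\alpha\max\{1,N/\hat N\}\log^{2k+2}\hat N\big).\tag{2}$$
This bound does not depend on the job lengths or on the time horizon.

**Proof of Theorem 2.** We state the lemmas here and prove them in Appendix A.

An *epoch* is a maximal interval of slots on which $\Lambda_t$ is constant. For each epoch, fix an optimal schedule of the jobs that arrive by its end. Write $\sigma_t$ for this schedule when $t$ is in the epoch. Its cost is at most $\Lambda_t^k$. A job is *late* in $\sigma_t$ if its flowtime there exceeds $B_t$. Let $V(t)$ and $V^\sigma(t)$ be the total remaining work of the alive jobs at time $t$ under VQS and under a schedule $\sigma$.

**Lemma 2 (Basic properties).** *For every $t$:*

1. *Every job that has arrived has $p_j\le\Lambda_t$. At most $K^k$ jobs are late in $\sigma_t$. Its alive jobs that are not late have at most $mB_t$ remaining work.*
2. *Every queue job has $r_j\le B_t$, and the empty set is admissible. Hence VQS is well defined, and it idles a core only when all alive jobs are running.*
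3. *$V(t)\le2m\Lambda_t$ and $B_t\le w(t)\le2\Lambda_t$.*
4. *$w(t+1)\ge w(t)-1$. If slot $t$ is congested, then $w(t+1)\ge w(t)$.*

The next lemma says that arriving work raises the water level unless the pool is being served.

**Lemma 3 (Growth of the water level).** *Let $s<t$, let $\theta\ge1$ be an integer, and let $T$ be a set of at most $M_1$ jobs arriving in $(s,t]$. Suppose that in all but $y$ of the slots $s,\dots,t-1$, every pool job that runs has $r_j>\theta$. Then*
$$W(t)\ge\sum_{j\in T}\min\{p_j,\theta\}-(m-1)\theta-my.$$

The key lemma shows that VQS loses almost no capacity to idleness. It gains a factor of order $K$ over the bound $(m-1)\Lambda_t$ that holds for every work-conserving schedule.

**Lemma 4 (Total work).** *For every $t$, $V(t)\le V^{\sigma_t}(t)+5mB_t$.*

The admissibility test also keeps the real queue short.

**Lemma 5 (Queue length).** *For every $t$, $Z(t)\le32m^2LB_t$.*

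It remains to show that pool jobs do not starve. Let $\tau_0=0$. Let $\tau_{i+1}$ be the first time after $\tau_i$ at which the pool contains no job that arrived by $\tau_i$. *Generation* $i$ consists of the slots $\tau_i,\dots,\tau_{i+1}-1$.

**Lemma 6 (Length of a generation).** *Let $I$ be the intersection of a generation with an epoch. Let $\sigma$ and $B$ be the values of $\sigma_t$ and $B_t$ in that epoch. Let $X$ be the largest number of slots of $I$ in which a single job is alive under $\sigma$. Then*
$$|I|\le\kappa(X+B),\qquad\text{where }\kappa=600m^3L^2.$$

We now combine the lemmas. Let $B$ be the final value of $B_t$. Let $X_{i,e}$ be the quantity $X$ for generation $i$ and epoch $e$, and put $X_i=\sum_eX_{i,e}$. The values of $B_t$ in distinct epochs sum to at most $2B$. So generation $i$ has length $n_i\le\kappa(X_i+2B)$.

Fix an epoch $e$. The overlaps of one job's lifetime with different generations sum to at most its flowtime. Hence $\sum_iX_{i,e}^k$ is at most the cost of that epoch's schedule.

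If there is only one epoch, this cost is $\mathrm{OPT}$. Otherwise the final $\Lambda_t$ is below $2\,\mathrm{OPT}^{1/k}$, so the values of $\Lambda_t$ in distinct epochs sum to at most $4\,\mathrm{OPT}^{1/k}$. In both cases Minkowski's inequality gives
$$\Big(\sum_iX_i^k\Big)^{1/k}\le4\,\mathrm{OPT}^{1/k}.\tag{3}$$

Let $\Pi_j$ be the number of slots that job $j$ spends in the pool. The head of the queue runs in every congested slot and in every second free slot. Lemma 5 therefore gives
$$F_j\le\Pi_j+64m^2LB\le\Pi_j+\kappa B.$$

A job that arrives in $(\tau_i,\tau_{i+1}]$ leaves the pool by time $\tau_{i+2}$, so $\Pi_j\le n_i+n_{i+1}$. There are two cases for each $i$.

- If $X_i+X_{i+1}\le4B$, then each such job has $\Pi_j\le8\kappa B$.
- Otherwise $n_i+n_{i+1}\le2\kappa(X_i+X_{i+1})$. The pool never holds more than $M_2$ jobs, so these jobs have $\sum_j\Pi_j\le M_2(n_i+n_{i+1})$. Hence they have $\sum_j\Pi_j^k\le M_2(2\kappa)^k(X_i+X_{i+1})^k$.

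Summing over $i$ and using (3),
$$\Big(\sum_jF_j^k\Big)^{1/k}\le16\kappa\,(M_2\,\mathrm{OPT})^{1/k}+9\kappa BN^{1/k}.$$
We have $B\le\max\{1,2\,\mathrm{OPT}^{1/k}/K\}$ and $N\le\mathrm{OPT}$. So $NB^k\le(1+2^kNK^{-k})\,\mathrm{OPT}$. The cost is therefore at most $(c_1\kappa)^k(M_2+NK^{-k})\,\mathrm{OPT}$ for an absolute constant $c_1$.

For general demands, Lemma 1 multiplies both $N$ and $\mathrm{OPT}$ by at most $m$. The theorem follows from $M_2\le25m^2L^2K^{2k-1}$ and $L\le3\log_2K$. ∎

### 4.2 Lower bound

The next theorem shows that an algorithm must choose between two costs. With $G\approx K^{2k-1}$ and $k\ge2$, they are the two terms of Theorem 2.

**Theorem 3.** *Fix $m\ge2$ and $k\ge1$. There is a constant $c_0=c_0(m,k)>0$ with the following property. For every randomized online algorithm and all positive integers $K$, $G$ and $n\ge GK$, at least one of the following holds, already for unit demands:*
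$$\text{(A)}\quad\rho\big(3m\lceil GK^k\rceil\big)\ge c_0G,\qquad\qquad\text{(B)}\quad\rho(3mn)\ge\frac{c_0\,n}{1+GK^{1-k}+n^{2-k}}.$$

**Proof of Theorem 3.** We describe the instances with rational times. Multiplying all of them by one common denominator and shifting by one slot gives instances of (P) with the same ratios.

A *stream* $(t,D,n)$ consists of $n$ batches, arriving at the times $t+iD/n$ for $0\le i<n$. Each batch has $m$ jobs of length $D/n$. If its jobs run on arrival, the stream fills all cores during $[t,t+D)$ and costs $mD^kn^{1-k}$. The following lemma is proved in Appendix B.

**Lemma 7.** *Suppose that at time $t$ a schedule has at least $x$ remaining work in earlier jobs, each of length at most $s$. If the stream $(t,D,n)$ arrives, then the schedule costs at least $(4m)^{-k}\min\{xD^k/s,\ nx^k\}$.*

Let $h=1/(2K)$. One long job of length $1$ arrives at time $0$. For $i=0,\dots,K-1$, *burst* $i$ is the stream $(2ih,h,G)$. Each burst is followed by a silence of length $h$.

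*Case A: for some burst, with probability at least $1/2$, the burst jobs have at least $h/2$ remaining work at its end.* Let $t$ be the end of that burst. Cancel the later bursts and release the stream $(t,1,n_1)$, where $n_1=\lceil GK^k\rceil$. This instance has at most $3mn_1$ jobs.

Apply Lemma 7 with $x=h/2$ and $s=h/G$. With probability at least $1/2$, the algorithm pays at least $(16m)^{-k}G$. An offline schedule runs every short job on arrival and the long job last. It costs at most $3^k+2m$. This gives (A).

*Case B: there is no such burst.* A burst brings exactly as much work as the cores can do while it lasts. So the work done on the long job during a burst is at most the remaining work of the burst jobs at its end. With probability at least $1/2$, this is below $h/2$.

The expected remaining length of the long job at time $1$ is therefore at least $Kh/4=1/8$. It never exceeds $1$, so it is at least $1/16$ with probability at least $1/16$.

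Release the stream $(1,D,n)$ with $D=\lceil n^{1/k}\rceil$. This instance has at most $3mn$ jobs. By Lemma 7, with probability at least $1/16$ the algorithm pays at least $(64m)^{-k}n$.

An offline schedule runs the long job on one core during $[0,1)$. From each batch of each burst, it runs $m-1$ jobs on arrival. It runs the last job of each batch during the following silence. Every burst job then has flowtime at most $1/K$, and the system is empty at time $1$. The final stream runs on arrival. The total cost is at most
$$1+mGK^{1-k}+2^kmn^{2-k}.$$
This gives (B). ∎

Both cases hold with constant probability, so the $k$-th roots of these bounds also apply to the expected $\ell_k$-norm.

**Proof of Theorem 1.** For the lower bound, take
$$n=\lfloor N/(3m)\rfloor,\qquad K=\lfloor n^{1/(3k-1)}\rfloor,\qquad G=\lfloor K^{2k-1}\rfloor.$$
Then $\lceil GK^k\rceil\le n$, so both alternatives of Theorem 3 concern instances with at most $N$ jobs. Alternative (A) gives $\Omega(N^\alpha)$. Since $GK^{1-k}\le K^k\le n^{1-\alpha}$, alternative (B) gives $\Omega(N^{\min\{\alpha,k-1\}})$.

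The upper bound $\tilde O(N^\alpha)$ is (2) with $\hat N=N$.

For the other upper bound we use a theorem of Leonardi and Raz [8]. For $N$ unit-demand jobs on $m$ identical machines, the total flowtime of SRPT is at most $O(\log 2N)$ times that of any schedule. Let $F^*$ be the flowtimes of an optimal schedule for (P). By Hölder's inequality, SRPT satisfies
$$\sum_jF_j^k\le\Big(\sum_jF_j\Big)^k\le O(\log^k2N)\Big(\sum_jF_j^*\Big)^k\le O(N^{k-1}\log^k2N)\,\mathrm{OPT}.\tag{4}$$
Lemma 1 extends this to general demands. ∎

### 4.3 Unknown number of jobs

In [9], the doubling trick removes the need to know the horizon at no loss in order. For (P) with $k>1+1/\sqrt3$, nothing similar is possible for the number of jobs.

**Theorem 4.** *Fix $m\ge2$ and $k>1$. Every randomized online algorithm that does not depend on $N$ has*
$$\rho(N)=\Omega\big(N^{\min\{1,\,k-1\}}\big),$$
*where the constant may depend on the algorithm. Without knowing $N$, FCFS achieves $O(N)$ and SRPT achieves $O(N^{k-1}\log^k 2N)$, both applied to the copies of Lemma 1.*

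**Proof of Theorem 4.** Apply Theorem 3 with $K=1$. If (A) holds for every $G$, then $\rho(N)=\Omega(N)$. Otherwise fix a $G$ for which (A) fails. Then (B) holds for every $n\ge G$, which gives the lower bound.

The bound for SRPT is (4). For FCFS, the proof of Lemma 2(3) gives $V(t)\le2m\,\mathrm{OPT}^{1/k}$. A job waits only while all cores run earlier jobs. Hence $F_j\le p_j+V(a_j)/m\le3\,\mathrm{OPT}^{1/k}$, and the cost is at most $3^kN\cdot\mathrm{OPT}$. Lemma 1 covers general demands. ∎

**Remark 1.** For $m\ge2$ and $k\ge2$, the linear penalty in (2) for underestimating $N$ is unavoidable. Suppose that $\rho(\hat N)\le R$ with $R=\tilde O(\hat N^\alpha)$ and $\hat N$ large. Take $G=\lfloor R/c_0\rfloor+1$ and $K=\lfloor(\hat N/(6mG))^{1/k}\rfloor$. Then (A) fails, and $GK^{1-k}=\tilde O(\hat N^{1-\alpha})$. So (B) gives $\rho(N)=\tilde\Omega(\hat N^\alpha\cdot N/\hat N)$ for all $N\ge\hat N$, with logarithms in $\hat N$.

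## 5 Conclusion and future work

For every fixed $m\ge2$ and $k>1$, we have found the optimal exponent of the competitive ratio for (P), both with and without knowledge of $N$. In the analysis, virtual queues for a long-term capacity constraint keep the work lost to idleness small without letting short jobs pile up.

Three questions remain. Our upper and lower bounds differ by a factor polynomial in $m$, so the case where $m$ grows polynomially with $N$ is open. The logarithmic factors may not all be necessary. Finally, VQS computes $\mathrm{OPT}_t$ and searches over the sets $T$, and we have not studied how to implement it efficiently.

## A Proofs for Sections 2 and 4.1

### A.1 Proof of Lemma 1

A schedule of the copies gives job $j$ at most $d_j$ cores per slot. It completes the job when the last copy completes. So its cost for the original jobs is no larger.

Conversely, take an optimal schedule of the original jobs. Deal the first $d_jp_j$ core-slots of job $j$ to its copies cyclically, in time order. Each copy receives $p_j$ of them, at most one per slot, and all before $c_j$. The cost is at most $\sum_jd_jF_j^k\le m\cdot\mathrm{OPT}$. ∎

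### A.2 Proof of Lemma 2

Write $\Lambda=\Lambda_t$, $B=B_t$ and $\sigma=\sigma_t$.

(1) The cost of $\sigma$ is at most $\Lambda^k=K^kB^k$, and a flowtime is at least the job's length. This gives the first two claims. Alive jobs that are not late finish by time $t+B$, which gives the third.

(2) A job is moved at time $u$ only if it is smallest among more than $M_1\ge K^k$ pool jobs. By (1), at most $K^k$ jobs have length above $B_u$. So the moved job has $r_j\le B_u$. In particular, the queue holds at least $7m$ jobs in a congested slot, and all cores are used.

Let $T$ be the set of late jobs that have arrived. The schedule $\sigma$ processes all other jobs arriving in $(s,t]$ within $[s,t+B]$. So $A_T(s,t)\le m(t-s)+mB$. By (1) in Section 3, the empty set is admissible.

(3) The case $t=0$ is trivial. Otherwise, every job alive under $\sigma$ finishes by $t+\Lambda$, so $V^\sigma(t)\le m\Lambda$. Let $u<t$ be the last slot in which VQS idles a core. It exists because slot $0$ is empty.

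Fewer than $m$ jobs were alive in slot $u$, and VQS has worked at the full rate since. Hence $V(t)\le V^\sigma(t)+(m-1)\Lambda\le2m\Lambda$. The bound on $w$ follows from $r_{(m)}\le\Lambda$ and $W\le V(t)$.

(4) Arrivals do not decrease any $r_{(q)}$. Moves to the queue do not change $r_{(1)},\dots,r_{(M_1)}$. One slot of service lowers each $r_{(q)}$ by at most $1$ and lowers $W$ by at most $m$. This gives the first claim.

In a congested slot, every pool job that runs is exposed, so it has $r_j-1\ge r_{(m)}$. Such service leaves $r_{(q)}$ unchanged for all $q\ge m$. ∎

### A.3 Proof of Lemma 3

Follow the events from time $s$ to time $t$, one arrival at a time. Let $n$ count the jobs of $T$ that have arrived so far, and put
$$\Phi=\sum_{q\le n}\min\{r_{(q)},\theta\}.$$
Initially $\Phi=0$. The events act as follows.

- The arrival of $j\in T$ raises $\Phi$ by at least $\min\{p_j,\theta\}$. Other arrivals do not lower it.
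- Moves do not change $\Phi$, because $n\le M_1$.
- Running a job with $r_j>\theta$ does not change $\Phi$.
- Each of the $y$ exceptional slots lowers $\Phi$ by at most $m$.

At time $t$ we have $\Phi\le(m-1)\theta+W(t)$, and the lemma follows. ∎

### A.4 Proof of Lemma 4

The case $t=0$ is trivial. Otherwise write $B=B_t$ and $\sigma=\sigma_t$, and let $u<t$ be the last slot in which VQS idles a core. Fewer than $m$ jobs are alive at time $u$, so $w(u)=B_u$. Let $J$ be the set of pool jobs with $r_j(u)\ge w(u)+2$. Put $J_v=\{j\in J:a_j\le v\}$.

**Step 1: $J_v$ is an upper set at every time $v\le u$.** We first show that the inequality $r_j\le w+1$ persists while job $j$ stays in the pool. By Lemma 2(4), $w$ falls only in free slots, and then by at most $1$. In a free slot, a job with $r_j=w+1$ is exposed and runs. So the inequality persists, and every job of $J$ is exposed from its arrival until time $u$.

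Now let $j\in J_v$ with $v<u$, and let $i$ be a pool job with $r_i(v)\ge r_j(v)$. Exposed jobs of equal remaining length run together, so $r_i\ge r_j$ still holds after slot $v$. Job $i$ is not moved at time $v+1$, because $r_i\ge r_j>B_{v+1}$. By induction, $r_i(u)\ge r_j(u)$, so $i\in J$. This proves the claim.

Upper sets are nested. So in each slot $v<u$, either all of $J_v$ runs or $J_v$ is not admissible.

**Step 2: VQS is never far behind $\sigma$ on $J$.** Let $\Delta(v)$ be the work that $\sigma$ does on $J$ before time $v$, minus the work that VQS does on $J$ before time $v$.

Put $\beta=B/K=\Lambda_t/K^2$. Let $E$ be the set of times at which $\sigma$ has more than $M_1-m$ alive jobs whose flowtime exceeds $\beta$. The flowtimes that exceed $\beta$ sum to at most
$$\beta^{1-k}\Lambda_t^k=BK^{2k-1}.$$
Since $M_1-m\ge K^{2k-1}$, we get $|E|\le B$.

We prove by induction that
$$\Delta(v)\le mB+m\,|E\cap[0,v)|\qquad\text{for all }v\le u.\tag{5}$$
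We have $\Delta(0)=0$. For the step from $v$ to $v+1$ there are four cases.

- If $\Lambda_v\le B$, then the jobs of $J_v$ have total length at most $mB$. So $\Delta(v+1)\le mB$.
- If $v\in E$, then $\Delta(v+1)\le\Delta(v)+m$.
- If VQS runs all of $J_v$ in slot $v$, then $\Delta(v+1)\le\Delta(v)$.
- Otherwise $B_v>\beta$, $v\notin E$, and $J_v$ is not admissible.

In the last case, let $T$ consist of $J_v$ and the jobs alive under $\sigma$ at time $v$ whose flowtime exceeds $\beta$. Then $|T|\le M_1$, so $\lambda_{J_v,T}(v)>2mB_v$. By the formula (1) for $\lambda$, there is $s<v$ such that the work of VQS on $J$ in slots $s,\dots,v-1$ exceeds
$$m(v-s)-A_T(s,v)+2mB_v.$$
Under $\sigma$, every job outside $T$ that arrives in $(s,v]$ finishes by time $v+\beta$. So $\sigma$ does at least $A_T(s,v)-m\beta$ work on these jobs in the same slots. Its work on $J$ in these slots is therefore at most
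$$m(v-s)-A_T(s,v)+m\beta.$$
Hence $\Delta(v)\le\Delta(s)-mB_v\le\Delta(s)-m$, and so $\Delta(v+1)\le\Delta(s)$. This proves (5).

**Step 3.** By (5), $\Delta(u)\le2mB$. Fewer than $m$ jobs outside $J$ are alive at time $u$, and each has $r_j\le B_u+1\le2B$. Thus $V(u)\le V^\sigma(u)+4mB$.

The difference $V-V^\sigma$ grows by at most $m$ in slot $u$. It does not grow in slots $u+1,\dots,t-1$, where VQS uses all cores. ∎

### A.5 Proof of Lemma 5

We may assume that slot $t$ is congested. Write $B=B_t$. Let $s$ be the last slot before $t$ that is free or has $\Lambda_s\le B$. The slots in $(s,t]$ are all congested, and they meet at most $\ell$ epochs. Let $I$ be the part of $(s,t]$ in one epoch.

**Step 1: fewer than $4mL$ distinct pool jobs run in $I$.** The water level does not fall during $I$. So a pool job that runs in $I$ was exposed at the start of $I$ or on its arrival during $I$. At most $m-1$ jobs are exposed at the start, and at most $m-1$ are exposed on arrival at any one time.

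Suppose that $3m$ jobs exposed on arrival come in $(v,v']$, where $v,v'\in I$. Each has length above $w(v)$. Lemma 3 with $\theta=w(v)$ and $y=0$ gives $w(v')\ge2w(v)$.

Split $I$ greedily into periods that end as soon as $3m$ such jobs have arrived. Each complete period contains at most $4m-2$ of them and doubles $w$. By Lemma 2(3), there are at most $L-1$ complete periods. The incomplete period and the initially exposed jobs together contribute at most $4m-2$. The total is at most $(4m-2)L$.

**Step 2: cutting $I$ into blocks.** We cut $I$ into at most $4mL$ consecutive blocks with the following property. If a block ends at slot $v$, then some set admissible at time $v$ contains all pool jobs that run in the block.

If no pool job runs in the uncut part of $I$, make that part the last block and use the empty set. Otherwise, consider the pool jobs that run in the uncut part. For each such job $i$, let $v_i$ be the last slot of $I$ in which it runs, and put $h_i=r_i(v_i)$. Choose $j$ to minimize $(h_j,v_j)$ lexicographically. End the next block at $v=v_j$, and let $S$ be the upper set that runs in slot $v$.

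Let $i$ be a pool job that runs in this block.

- If $v_i\ge v$, then $r_i(v)\ge h_i\ge h_j$.
- If $v_i<v$, then $h_i>h_j$. So $r_i(v)=h_i-1\ge h_j>B_v$, and $i$ is still in the pool.

In both cases $i\in S$, as required. Job $j$ does not run again in $I$, so Step 1 bounds the number of blocks.

**Step 3: one set $T$ for all blocks.** For each block in $(s,t]$, take a set of at most $M_1$ jobs that witnesses admissibility. Let $T$ be the union of these sets. Then $|T|\le4mL\ell M_1\le M_2-M_1$.

Let $z_u$ be the number of queue jobs that run in slot $u$. Consider a block $(v',v]$ with admissible set $S$. We have $z_u=m-y_u(S)$ for $v'<u<v$, and $z_{v'}\ge0$. So the formula (1) for $\lambda$ gives, for every $s'\in[v',v]$,
$$A_T(s',v)-\sum_{u=s'}^{v-1}z_u\le2mB_v+m\le3mB_v.$$
The values of $B_v$ in distinct epochs sum to at most $2B$. Summing over blocks, we obtain for every $s'\in[s,t]$
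$$A_T(s',t)-\sum_{u=s'}^{t-1}z_u\le24m^2LB.\tag{6}$$

**Step 4: the real queue.** Follow the events from time $s$ to time $t$. Let $n$ count the jobs of $T$ that have arrived after $s$, so that $M_1+n\le M_2$. Put
$$\Psi=Z+\sum_{q>M_1+n}r_{(q)}.$$
At time $s$ we have $\Psi\le7mB$. Indeed, if slot $s$ is free, then the sum is zero and $Z<7mB$. Otherwise $\Psi\le V(s)\le2m\Lambda_s\le2mB$.

The events act as follows.

- An arrival in $T$ does not raise $\Psi$. Any other arrival raises it by at most the job's length.
- Slot $u$ lowers $\Psi$ by at least $z_u$.
- A move from a pool with more than $M_1+n$ jobs leaves $\Psi$ unchanged.
- Any other move happens only when $Z<7mB$. After it, the sum is zero and $\Psi\le8mB$.

Let $s'$ be the time of the last move of the final kind, or $s'=s$ if there is none. Then (6) gives
$$Z(t)\le\Psi(t)\le8mB+24m^2LB\le32m^2LB.\qquad∎$$

### A.6 Proof of Lemma 6

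Assume $|I|\ge2$, and let $\Lambda=KB$. Call a job *old* if it arrived by the start of the generation. The pool contains an old job at every time in $I$.

Let $\mu$ be the largest remaining length of an old pool job, and put $\Theta=\max\{\mu,w\}$. Then $B\le\Theta\le2\Lambda$. Call a slot *good* if it is free or if an old pool job runs in it.

**Step 1: two monotonicity facts.**

(i) *In a slot that is not good, every pool job that runs has $r_j>\Theta$, and $\Theta$ does not fall. In a good slot, $\Theta$ falls by at most $1$.*

Indeed, in a slot that is not good, the pool jobs that run form an upper set with no old job. So their remaining lengths exceed both $w$ and $\mu$. A move lowers $\mu$ only when $\mu\le B\le w$, so it does not affect $\Theta$. The rest follows from Lemma 2(4).

Let $U_0$ be the sum of the $M_1$ largest remaining lengths of old pool jobs. Put $U=2U_0+1$ if the next free slot is odd-numbered, and $U=2U_0$ otherwise.

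(ii) *$U$ never increases, it falls by at least $1$ in each good slot, and $U\le6m\Theta$.*

In an odd-numbered free slot, the extra $1$ disappears. In an even-numbered free slot, the pool has at most $M_1$ jobs and an old one runs, so $U_0$ falls. In a good congested slot, an exposed old job runs, so $U_0$ falls again. Finally, $U_0\le(m-1)\mu+W\le(3m-1)\Theta$.

**Step 2: rounds.** Put $Y=X+B$. From the start of $I$, mark off as many consecutive *rounds* $[s,s')$ as possible with $s'\in I$. Each round consists of $4m$ *windows* of $3Y$ slots.

Fix a round. Let $\Theta_0=\Theta(s)$, and let $y$ be the number of good slots in the round. We claim that
$$y>\frac{\Theta_0}{4m}\qquad\text{or}\qquad\Theta(s')\ge2\Theta_0.\tag{7}$$

Suppose that $y\le\Theta_0/(4m)$. Put $\theta=\Theta_0-y$, so that $\theta\ge\frac34\Theta_0$. By (i), $\Theta\ge\theta$ throughout the round.

By the definition of $X$, every job alive under $\sigma$ at time $s$ finishes by $s+X$. Lemma 4 then gives $V(s)\le mX+5mB\le5mY$. Hence $\Theta_0\le5mY$ and $y<2Y$. So each window has a congested slot $v$ among its last $2Y$ slots.

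Let $T_v$ be the set of late jobs alive under $\sigma$ at time $v$. By the definition of $X$, they all arrived after $v-X$, and hence inside the window and after time $s$. Lemmas 2(1) and 4 and the bound $Z(v)\ge7mB$ give
$$\sum_{j\in T_v}p_j\ \ge\ V^\sigma(v)-mB\ \ge\ V(v)-6mB\ \ge\ \big(V(v)-Z(v)\big)+mB\ \ge\ \Theta(v)\ \ge\ \theta.$$
The fourth inequality holds because $\Theta$ is at most the larger of $B$ and the work in the pool. It follows that $\sum_{j\in T_v}\min\{p_j,\theta\}\ge\theta$.

The $4m$ sets $T_v$ are disjoint, and their union has at most $K^k\le M_1$ jobs. By (i), Lemma 3 applies to this union and gives
$$W(s')\ge4m\theta-(m-1)\theta-my\ge\tfrac94m\Theta_0.$$
So $w(s')\ge2\Theta_0$, which proves (7).

**Step 3: counting rounds.** Consider a round that satisfies the first alternative of (7). By (ii), $U$ falls in this round by at least
$$\frac{\Theta_0}{4m}\ge\frac{U(s)+6mB}{48m^2}.$$
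The quantity $U+6mB$ starts at no more than $18mKB$ and never goes below $6mB$. So there are at most $48m^2\ln(3K)\le48m^2L$ such rounds.

Every other round doubles $\Theta$. Since $B\le\Theta\le2KB$, at most $L-1$ of them occur in a row. The number of rounds plus one is therefore at most $(48m^2L+1)L\le49m^2L^2$. Hence
$$|I|\le12mY\cdot49m^2L^2\le\kappa Y.\qquad∎$$

## B Proof for Section 4.2

### B.1 Proof of Lemma 7

Suppose first that at least $x/2$ of the earlier work remains at time $t+D/2$. Then at least $x/(2s)$ jobs have flowtime at least $D/2$. The cost is at least $2^{-k-1}xD^k/s$.

Otherwise the schedule spends at least $z=x/2$ capacity on the earlier jobs during $[t,t+D/2)$. The stream brings work at the full rate $m$. So its arrived jobs have at least $z$ remaining work at every time $v\in[t+D/2,t+D)$.

The stream jobs that finish by $v+z/(2m)$ hold at most $z/2$ of this work. Each stream job has length $D/n$. Hence at least $nz/(2D)$ jobs alive at time $v$ have flowtime at least $z/(2m)$. Therefore
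$$\sum_jF_j^k=\int\sum_{j\text{ alive at }v}F_j^{k-1}\,dv\ \ge\ \frac D2\cdot\frac{nz}{2D}\Big(\frac z{2m}\Big)^{k-1}=\frac m2\,(4m)^{-k}nx^k.$$
Since $m\ge2$, both cases give the stated bound. ∎
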